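# On the Limits of Additive Surrogates for Cost-Effective Selection of Large Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

ThriftLLM (Huang et al., 2025) selects an ensemble of large language models (LLMs) for a $K$-class query under a cost budget. Its objective is not submodular, so it relies on a surrogate built from one score per model, and its guarantee is instance-dependent. We determine how far a better surrogate can take this approach. We keep its setting of independent responses and uniformly spread errors, with known success probabilities above $1/K$. A score may be any positive function of the success probability and $K$, and the pool may be arbitrarily large.

With exact evaluation of the objective, the original surrogate greedy algorithm has worst-case ratio exactly $1/K$, that of random guessing. A new score raises the ratio to at least $1/(10\sqrt K)$, and no score achieves more than $K^{-1/2+o(1)}$. If the surrogate is maximized exactly and used alone, the best possible ratio is $\Theta(K^{-4/7}\ln^{16/7}K)$. For $K=2$, we prove a sharp two-sided bound on ensemble accuracy that contains Szarek's inequality as a limit. It gives a score whose exact maximization retains $90\%$ of the optimal accuracy and a $1/\sqrt2$ fraction of the optimal advantage over guessing. The constant $1/\sqrt2$ is optimal among all scores.

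## 1 Introduction

Several cheap LLMs that vote on a classification query can be more accurate than one expensive LLM. Huang et al. [1] formalize the resulting choice as **Optimal Ensemble Selection** (OES). Given success probabilities $p_i$, costs $b_i$ and a budget, the task is to find an affordable set $S$ that maximizes the probability $\xi(S)$ of a correct aggregated answer.

They show that $\xi$ is not submodular and introduce the surrogate
$$\gamma(S)=1-\prod_{i\in S}(1-p_i).$$
Their algorithm SurGreedyLLM returns the best of three candidates: the most accurate single model, a greedy solution for $\xi$, and a greedy solution for $\gamma$. Its guarantee involves the ratio of $\xi$ to $\gamma$ on the computed sets, so it is known only after the algorithm has run.

The function $\gamma$ is an increasing function of a sum of individual scores. Such *additive surrogates* are attractive because they turn selection into a knapsack problem. This leads to the question we study: *what is the best guarantee that any choice of score can give?*

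Our contributions concern the independent, uniform-error setting of [1], known $p_i>1/K$, and positive scores that depend only on $p_i$ and $K$.

- We show that SurGreedyLLM, with $\xi$ evaluated exactly, has worst-case ratio $1/K$ for every $K\ge2$ (Section 4.1).
- We show that the best score for this algorithm gives ratio $K^{-1/2+o(1)}$. The exponent is attained by a Rényi divergence whose order varies with the model (Section 4.2).
- We show that exact maximization of an additive surrogate, without the other two candidates, has optimal ratio $\Theta(K^{-4/7}\ln^{16/7}K)$ (Section 4.3).
- For $K=2$, we prove the sharp inequality $\Phi(\sqrt{V/2})\le\xi(S)\le\Phi(\sqrt V)$, where $V=\sum_{i\in S}\Phi^{-1}(p_i)^2$ and $\Phi$ is the standard normal distribution function (Section 3.2). With the score $\Phi^{-1}(p)^2$, the ratio of surrogate greedy rises from $1/2$ to at least $0.85$, and exact maximization gives at least $0.9$ (Section 4.4).

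The impossibility results apply to these two selection rules, and not to arbitrary polynomial-time algorithms. Their instances use large pools of weak models, so they do not conflict with the experiments in [1]. Most proofs are in Appendix A.

**Table 1: Frequently used notation**

| Notation | Description |
|---|---|
| $K$, $M$ | the number of classes, and $M=\ln K$ |
| $p_i$, $\lambda_i$ | the success probability of model $i$, and its *strength* $Kp_i$ |
| $b_i$, $B$ | the cost of model $i$, and the budget |
| $\xi(S)$, $S^\circ$ | the correctness probability, and an optimal ensemble |
| $s(S)$ | the total score $\sum_{i\in S}s(p_i)$ |
| mass of $S$ | $\sum_{i\in S}p_i$ |
| $mS$ | the union of $m$ independent copies of $S$ |

## 2 Preliminaries

A query has one true class among $K\ge2$. Model $i$ reports it with probability $p_i\in(1/K,1)$ and otherwise reports a uniformly random wrong class. Responses are independent given the true class. The maximum likelihood rule is a plurality vote with the positive weights
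$$w_i=w(p_i)=\ln\frac{(K-1)p_i}{1-p_i},$$
with ties broken uniformly at random.

**Definition 1 (Optimal Ensemble Selection [1]).** The *correctness probability* $\xi(S)$ is the probability that the vote of $S$ returns the true class. Given a finite pool with costs $0<b_i\le B$, OES asks for a set $S^\circ$ that maximizes $\xi(S)$ subject to $\sum_{i\in S}b_i\le B$.

**Fact 1.** The function $\xi$ is non-decreasing under inclusion, and $\xi(S)\ge\max\{1/K,\max_{i\in S}p_i\}$. For $j\notin S$, we have $\xi(S\cup\{j\})\le\xi(S)+p_j$. If $w_j>\sum_{i\in S}w_i$, then $\xi(S\cup\{j\})=p_j$.

The first claims hold because the vote is Bayes optimal for a uniform true class. The next holds because a wrong vote never helps the true class. In the last case, model $j$ decides every vote.

**Definition 2 (Score rules).** A *score* is a function $s:(1/K,1)\to(0,\infty)$, which may depend on $K$. It defines two rules.

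- $\mathsf{Exact}_s$ returns a feasible set of maximum total score.
- $\mathsf{SurGreedy}_s$ returns the candidate with the largest $\xi$ among the following three.
  1. The most accurate single model.
  2. The set $S_1$ built by repeatedly considering the remaining model with the largest marginal gain in $\xi$ per unit cost, and adding it if it fits. Ties go to the largest $p_i/b_i$.
  3. The set $S_2$ built by scanning the models in decreasing order of $s(p_i)/b_i$, and adding each one that fits.

The *ratio* of a rule is the infimum of $\xi(\text{output})/\xi(S^\circ)$ over all instances with $K$ classes.

Throughout, $\xi$ is evaluated exactly. The marginal gain of model $i$ in $\gamma$ is $p_i\prod_{j\in S}(1-p_j)$, so SurGreedyLLM is $\mathsf{SurGreedy}_s$ with $s(p)=p$. The usual comparison with the fractional knapsack gives
$$s(S_2)\ge s(S^\circ)-\max_i s(p_i).\tag{1}$$

## 3 Bounding the Correctness Probability

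### 3.1 Many Classes

We first reduce the $K$-class vote to a test between two distributions. Let $P$ be the law of the responses when the true class is $1$. Let $Q$ be their law when all responses are independent and uniform. Then $dP/dQ=\Lambda=\prod_{i\in S}\ell_i$, where
$$\ell_i=\begin{cases}\lambda_i&\text{if model $i$ reports class 1},\\[2pt] \frac{K(1-p_i)}{K-1}\in(1-p_i,1)&\text{otherwise}.\end{cases}$$

**Lemma 1.** For every ensemble $S$ and all $\tau,\beta>0$:

(a) $\xi(S)\le\tau/K+P(\Lambda>\tau)$.

(b) $\xi(S)\le\big(K^{-\beta}\,\mathbb E_P\Lambda^\beta\big)^{1/(1+\beta)}$.

(c) If an event $E$ satisfies $P(E)\ge\tau Q(E)$, then $\xi(S)\ge\frac12\min\{P(E),\tau/K\}$.

When correct votes are rare, this yields simple counting bounds.

**Lemma 2.** Let $k\ge1$ be an integer.

(a) If $S$ has mass at most $a$ and all strengths at most $\lambda$, then $\xi(S)\le\lambda^{k-1}/K+a^k$.

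(b) Suppose $S$ contains $k$ disjoint groups of masses $a_1,\dots,a_k$ with $\sum_ja_j\le\frac12$, and all strengths in group $j$ are at least $\nu_j$. Then
$$\xi(S)\ge\tfrac14\min\Big\{\prod_ja_j,\ \tfrac1K\prod_j\nu_j\Big\}.$$

For $\beta>0$, let
$$D_\beta(p_i)=\frac1\beta\ln\mathbb E_P\,\ell_i^\beta .$$
This is the Rényi divergence of order $1+\beta$. The map $\beta\mapsto\ln\mathbb E_P\ell_i^\beta$ is convex and vanishes at $0$. Hence $D_\beta$ is non-decreasing in $\beta$, and $D_\beta(p_i)\ge\mathbb E_P\ln\ell_i>0$.

The next lemma converts divergence into accuracy. It allows a different order for each model.

**Lemma 3.** Let $S=\{1,\dots,n\}$, $\tau>1$ and $\beta_1,\dots,\beta_n\ge h>0$. Put $d_i=D_{\beta_i}(p_i)$ and
$$\Lambda_j=\prod_{i\le j}\ell_i,\qquad Z_j=\prod_{i\le j}(\ell_ie^{-d_i})^{\beta_i}.$$
Suppose that $\sum_id_i\ge\ln\tau+(\ln2)/h$, and that $Z_j\le H$ whenever $j$ is the first index with $\Lambda_j\ge\tau$. Then
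$$\xi(S)\ge\min\Big\{\frac{\tau}{2K},\frac1{4H}\Big\}.$$
If all $\beta_i$ equal $\beta$ and all strengths are at most $\lambda$, one may take $H=(\tau\lambda)^\beta$.

Our many-class impossibility results use a crowd of weak models that is nearly useless, but becomes useful when enlarged by a polylogarithmic factor.

**Lemma 4.** Let $K\ge3$ and $m=\lceil4M^2\rceil$. There is a nonempty ensemble $W$ with $\xi(W)\le9/K$ and $\xi(mW)\ge1/4$.

In particular, no submodular upper bound is uniformly close to $\xi$.

**Proposition 1.** Let $K\ge3$. On the pool $mW$, every submodular $g\ge\xi$ has a set $S$ with $\xi(S)/g(S)\le36m/K=O(\ln^2K/K)$.

*Proof.* A nonnegative submodular function is subadditive. Since $g(mW)\ge1/4$, some copy of $W$ has $g$-value at least $1/(4m)$. ∎

The many-class guarantees in Section 4 therefore cannot come from a uniform multiplicative approximation of $\xi$ by a submodular function.

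### 3.2 Two Classes

For $K=2$, define the *margin* of a model by $\mu_i=\Phi^{-1}(p_i)$, and that of an ensemble by $z(S)=\Phi^{-1}(\xi(S))$.

**Theorem 1.** Let $K=2$. For every ensemble $S$,
$$\frac12\sum_{i\in S}\mu_i^2\ \le\ z(S)^2\ \le\ \sum_{i\in S}\mu_i^2 .$$
At every accuracy level, one model attains the upper bound and two equal models attain the lower bound.

Huang et al. observe that two models are no more accurate than the better one, and use this to refute submodularity. Theorem 1 shows that an equal pair wastes the largest possible fraction of the total squared margin.

The upper bound is a standard comparison with Gaussian observations, and the lower bound is our contribution. Taking $\mu_i=\eta a_i$ and $\eta\to0$ turns it into Szarek's inequality $\mathbb E|\sum_i\varepsilon_ia_i|\ge\|a\|_2/\sqrt2$ for independent uniform signs $\varepsilon_i$ [13].

## 4 Selection with Additive Surrogates

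### 4.1 From Misranked Pairs to Hard Instances

If a score prefers a poor ensemble to a good one, we can price the models so that both rules fail.

**Lemma 5.** Let $X$ and $Y$ be disjoint nonempty ensembles with $s(X)>s(Y)$.

(a) There is an instance in which $Y$ is feasible and $\mathsf{Exact}_s$ returns $X$.

(b) Let $l_0$ be a model whose success probability $\bar p$ exceeds all those in $X\cup Y$. There is an instance in which $Y$ is feasible and the output of $\mathsf{SurGreedy}_s$ has correctness probability at most $\xi(X\cup\{l_0\})$. This remains true if $S_2$ is replaced by the output of $\mathsf{Exact}_s$.

In (b), the greedy procedure for $\xi$ first takes the cheap model $l_0$. All marginal gains then vanish, and the remaining budget goes to nearly random models.

**Proposition 2.** For every $K\ge2$, the ratio of SurGreedyLLM is exactly $1/K$.

*Proof.* The ratio is at least $1/K$ by Fact 1. Fix a small $\epsilon>0$ and let $\bar p=1/K+\epsilon$. By the law of large numbers, enough models with success probability $1/K+\epsilon/2$ form an ensemble $Y$ with $\xi(Y)\ge1-\epsilon$.

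Let $X$ consist of $K|Y|$ models of total weight below $w(\bar p)$. For $s(p)=p$, we have $s(X)>|Y|>s(Y)$, while $\xi(X\cup\{l_0\})=\bar p$. Apply Lemma 5(b) and let $\epsilon\to0$. ∎

### 4.2 The Best Score for Surrogate Greedy

**Theorem 2.**

(a) For every $K\ge2$, the score
$$s(p)=D_{\beta(p)}(p),\qquad \beta(p)=\frac{\ln K}{\ln K+2\ln(Kp)},$$
gives $\mathsf{SurGreedy}_s$ a ratio of at least $1/(10\sqrt K)$.

(b) There is an absolute constant $C$ such that, for all sufficiently large $K$ and every score $s$, the ratio of $\mathsf{SurGreedy}_s$ is at most
$$K^{-1/2}\exp\big(C\sqrt{\ln K\,\ln\ln K}\big).$$

Both statements remain true if $S_2$ is replaced by the output of $\mathsf{Exact}_s$.

A correct vote from a strong model can carry the likelihood ratio far past the level that is needed. The score discounts this excess by giving stronger models a lower Rényi order. The proof of (a) uses only $S_2$ and the best single model.

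### 4.3 Exact Maximization of the Surrogate

Solving the knapsack problem exactly does not remove the need for the single-model candidate. Without the other candidates, the optimal exponent changes.

**Theorem 3.** There are absolute constants $c,C>0$ such that, for every $K\ge2$,
$$c\Big(\frac{\ln^4K}{K}\Big)^{4/7}\ \le\ \sup_s\ \operatorname{ratio}(\mathsf{Exact}_s)\ \le\ C\Big(\frac{\ln^4K}{K}\Big)^{4/7}.$$

The constants are not optimized, so the theorem is informative only for very large $K$.

To see where $4/7$ comes from, ignore logarithms and aim for ratio $r$. Consider two kinds of models, which need two and four correct votes respectively to raise the accuracy above $r$. Ensembles of these kinds with masses $r^{1/2}$ and $r^{1/4}$ each have accuracy $O(r)$. A good score must therefore rank them below the useful crowd of Lemma 4.

After a polylogarithmic reduction in size, their union is ranked below the useless crowd, whose accuracy is $O(1/K)$. However, one correct vote of each kind gives the union accuracy about $r^{3/4}$. This forces $r\lesssim1/(Kr^{3/4})$. The proof also constructs a score showing that no combination of models is worse.

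### 4.4 Binary Queries

**Theorem 4.** Let $K=2$.

(a) For $s(p)=\Phi^{-1}(p)^2$, the output $S$ of $\mathsf{Exact}_s$ satisfies
$$z(S)\ge\frac{z(S^\circ)}{\sqrt2},\qquad \xi(S)-\frac12\ge\frac1{\sqrt2}\Big(\xi(S^\circ)-\frac12\Big),\qquad \xi(S)\ge0.9\,\xi(S^\circ).$$

(b) For the same score, the output $S$ of $\mathsf{SurGreedy}_s$ satisfies $z(S)\ge z(S^\circ)/\sqrt3$ and $\xi(S)\ge0.85\,\xi(S^\circ)$.

(c) For no score does $\mathsf{Exact}_s$ satisfy either of the first two inequalities in (a) on all instances with a constant larger than $1/\sqrt2$.

If the knapsack problem is solved within a factor $1-\epsilon$, the constant $1/\sqrt2$ in (a) becomes $\sqrt{(1-\epsilon)/2}$. We do not claim that $0.9$ and $0.85$ are optimal.

## 5 Related Work

**Ensemble selection.** OES, the surrogate $\gamma$ and SurGreedyLLM are due to Huang et al. [1]. Their analysis has the form of the sandwich approximation of Lu et al. [2]. Budgeted selection of independent voters was studied earlier as jury selection [3, 4]. Dean et al. [5] allow general response distributions and give a Chernoff surrogate that becomes cost-optimal on a fixed instance as the error tolerance tends to zero. Our guarantees instead hold uniformly over instances and accuracy levels. Turkmen et al. [6] study information-based selection of correlated LLMs.

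**Test scores.** Kleinberg and Raghu [7] initiated the study of selecting a team from individual scores, with both positive and negative results. Lee et al. [8] obtain constant ratios under a budget for a class of submodular objectives, which does not contain $\xi$. Their scores may depend on costs and the budget. Such scores lie outside Definition 2.

**Error of weighted voting.** Berend and Kontorovich [9] and Kontorovich and Avital [10] bound the binary error by other additive statistics. The first identity in our proof of Theorem 1 appears in [10]. Bounds up to universal constants for the total variation distance between product distributions are given in [11, 12]. Theorem 1 does not dominate all of these bounds. Its use here is that both sides are attained at every accuracy level, which yields the exact constant in Theorem 4.

**Techniques.** Our use of Hölder's inequality follows Haagerup's proof [14] of Szarek's inequality [13]. The Cauchy and Gaussian integral identities in Lemma 6 are classical. Parts (a) and (b) of Lemma 1 are the converse arguments of Verdú and Han [15] and Arimoto [16]. Part (c) is analogous to the coding bound of Barman and Fawzi [17]. Lemma 3 adapts the change of measure at a stopping time used in sequential analysis [18].

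## 6 Conclusion

For independent models with uniform errors, we have determined how much the choice of score can improve ThriftLLM's selection method. The optimal exponent of $K$ is $-1/2$ for surrogate greedy, against $-1$ for the original score, and it is $-4/7$ for exact maximization alone. For two classes, exact maximization can guarantee a $1/\sqrt2$ fraction of the optimal advantage and no more. The subpolynomial factor in Theorem 2 and the best binary ratio for $\xi$ itself are not determined here.

## A Appendix: Proofs

### Proof of Lemma 1

Let $\Lambda^{(c)}$ be the likelihood ratio of class $c$ against $Q$. Under $Q$, each $\Lambda^{(c)}$ has the law of $\Lambda$, and
$$\xi(S)=\frac1K\,\mathbb E_Q\max_c\Lambda^{(c)}.$$
Part (a) follows from $\max_c\Lambda^{(c)}\le\tau+\sum_c\Lambda^{(c)}\mathbf 1[\Lambda^{(c)}>\tau]$. Part (b) follows from $\mathbb E_Q\max_c\Lambda^{(c)}\le(K\,\mathbb E_Q\Lambda^{1+\beta})^{1/(1+\beta)}$.

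For (c), fix $y>0$, and let $A_c=\{\Lambda^{(c)}>y\}$ and $a(y)=Q(A_c)$. Let $N_c$ be the set of models that report $c$. Under $Q$, models belong to $N_c$ independently. The indicator of $A_c$ is non-decreasing in $N_c$, and $Q(A_{c'}\mid N_c)$ is non-increasing in $N_c$ for $c'\ne c$.

Harris's inequality says that oppositely monotone functions of independent bits have nonpositive covariance. Thus $Q(A_c\cap A_{c'})\le a(y)^2$. The second moment bound gives
$$Q\Big(\bigcup_cA_c\Big)\ge\frac{Ka(y)}{1+Ka(y)}\ge\frac12\min\{1,Ka(y)\}.$$
Integrating over $y$ yields $2\xi(S)\ge\int_0^\infty\min\{1/K,a(y)\}\,dy$. Consequently,
$$P(E)=\mathbb E_Q[\Lambda\mathbf 1_E]\le\int_0^\infty\min\{Q(E),a(y)\}\,dy\le2\xi(S)\max\{1,KQ(E)\},$$
which implies (c). ∎

### Proof of Lemma 2

The event $\Lambda>\lambda^{k-1}$ requires at least $k$ correct votes, which has probability at most $a^k$. Lemma 1(a) gives (a).

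For (b), discard all models outside the groups. Then $\prod_i(1-p_i)\ge1/2$. Let $E$ be the event that each group casts exactly one vote for class $1$. We have $P(E)\ge\frac12\prod_ja_j$, and $\Lambda\ge\frac12\prod_j\nu_j$ on $E$. Apply Lemma 1(c). ∎

### Proof of Lemma 3

Each factor of $Z_n$ has $P$-mean one, so $d\tilde P=Z_n\,dP$ defines a product probability measure. By monotonicity of $D_\beta$,
$$\mathbb E_{\tilde P}\,\ell_i^{-h}=e^{-\beta_id_i}\,\mathbb E_P\,\ell_i^{\beta_i-h}\le e^{-hd_i}.$$
Markov's inequality gives $\tilde P(\Lambda_n<\tau)\le\tau^he^{-h\sum_id_i}\le1/2$.

Let $E_j$ be the event that $j$ is the first index with $\Lambda_j\ge\tau$, and let $E=\bigcup_jE_j$. Then $\tilde P(E)\ge1/2$. Since $E_j$ depends only on the first $j$ responses,
$$\tilde P(E_j)=\mathbb E_P[Z_j\mathbf 1_{E_j}]\le HP(E_j),\qquad P(E_j)=\mathbb E_Q[\Lambda_j\mathbf 1_{E_j}]\ge\tau Q(E_j).$$
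Summing gives $P(E)\ge1/(2H)$ and $P(E)\ge\tau Q(E)$. Lemma 1(c) proves the bound.

For the last statement, on $E_j$ we have $\Lambda_{j-1}<\tau$, and so $Z_j\le\Lambda_j^\beta\le(\tau\lambda)^\beta$. ∎

### Proof of Lemma 4

Let $W$ consist of $n$ models whose common strength $\lambda$ satisfies
$$\mathbb E_Q(\ell-1)^2=\frac{(\lambda-1)^2}{K-1}=\frac1{Mn}.$$
Fix $K$ and let $n\to\infty$. Then $\ln\ell=O(n^{-1/2})$. By Taylor expansion, its $P$-mean is $(1+o(1))/(2Mn)$ and its $P$-variance is $(1+o(1))/(Mn)$. By the central limit theorem, $\ln\Lambda$ converges under $P$ to $N(v/2,v)$, where $v=1/M$ for $W$ and $v=m/M\ge4M$ for $mW$.

For $W$, the limit of $P(\Lambda>e^2)$ is at most $\Phi(-\frac32\sqrt M)\le e^{-9M/8}<1/K$. For large $n$, Lemma 1(a) gives $\xi(W)\le(e^2+1)/K\le9/K$.

For $mW$, the limit of $P(\Lambda\ge K)$ exceeds $1/2$. For large $n$, Lemma 1(c) with $\tau=K$ gives $\xi(mW)\ge1/4$. ∎

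### Proof of Theorem 1

We need one integral inequality.

**Lemma 6.** Let $x>0$, $\delta=2\Phi(x)-1$ and $w=\ln\frac{1+\delta}{1-\delta}$. If $R$ is a standard Cauchy variable and $t\ge1$ is real, then
$$\mathbb E\big[\big((1-\delta^2)\cos^2(wR/2)\big)^t\big]\le2\Phi(-x\sqrt t).$$

*Proof.* If $f$ is bounded and holomorphic in the upper half-plane and continuous up to the real line, the Poisson formula gives $\mathbb Ef(R)=f(\mathrm i)$. Hence, for every integer $k\ge0$, both
$$e^{\mathrm iwR}\quad\text{and}\quad\frac{1+\mathrm i\delta R}{1-\mathrm i\delta R}$$
have $k$-th moment $\big(\frac{1-\delta}{1+\delta}\big)^k$. They lie on the unit circle, so they have the same law. Taking real parts shows that $\cos^2(wR/2)$ has the law of $1/(1+\delta^2R^2)$.

The left side of the lemma therefore equals
$$F(\delta)=\int_{\mathbb R}\Big(\frac{1-\delta^2}{1+\delta^2v^2}\Big)^t\frac{dv}{\pi(1+v^2)}.$$
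Here $F(0)=1$ and $F(1)=0$. For $0<\delta<1$, differentiation gives
$$-F'(\delta)=\frac{2t}{\pi}(1-\delta^2)^{t-1}\int_{\mathbb R}\frac{\delta\,dv}{(1+\delta^2v^2)^{t+1}},$$
and the last integral does not depend on $\delta$.

As functions of $x$, the two sides of the lemma are thus the tail functions of probability densities on $(0,\infty)$ proportional to $(1-\delta^2)^{t-1}e^{-x^2/2}$ and $e^{-tx^2/2}$ respectively. The ratio of the first density to the second is proportional to $\big((1-\delta^2)e^{x^2/2}\big)^{t-1}$.

Now $1-\delta^2$ is the probability that a standard planar Gaussian lies outside $[-x,x]^2$. In polar coordinates,
$$(1-\delta^2)e^{x^2/2}=\frac4\pi\int_0^{\pi/4}e^{-\frac12x^2\tan^2\theta}\,d\theta,$$
which decreases in $x$. The density ratio is therefore non-increasing, so the first tail is at most the second. ∎

Let $S$ be nonempty and $V=\sum_{i\in S}\mu_i^2$.

*Upper bound.* Encode the true class by a uniform $y\in\{\pm1\}$. Given $y$, take independent $G_i\sim N(y\mu_i,1)$. Their signs have the law of the responses. The optimal rule given all the $G_i$ is $\operatorname{sign}\sum_i\mu_iG_i$, and its accuracy is $\Phi(\sqrt V)$. A rule that sees only the signs cannot do better.

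*Lower bound.* If some $\mu_i^2\ge V/2$, Fact 1 suffices. Otherwise $t_i=V/(2\mu_i^2)>1$ for every $i$, and $\sum_i1/(2t_i)=1$.

Put $\rho_i=2\sqrt{p_i(1-p_i)}$. A response vector $\varepsilon\in\{\pm1\}^S$ has probability $\prod_i\frac{\rho_i}2e^{y\varepsilon_iw_i/2}$ given $y$. Summing the smaller of its two likelihoods gives
$$2(1-\xi(S))=\Big(\prod_i\rho_i\Big)\,\mathbb E_\varepsilon\, e^{-|\sum_i\varepsilon_iw_i|/2}=\mathbb E\prod_i\rho_i\cos(w_iR/2),$$
where $\varepsilon$ is uniform and the second equality uses $e^{-|v|}=\mathbb Ee^{\mathrm ivR}$.

Apply Hölder's inequality with exponents $2t_i$, and then Lemma 6 with $x=\mu_i$, for which $1-\delta^2=\rho_i^2$:
$$2(1-\xi(S))\le\prod_i\big(2\Phi(-\mu_i\sqrt{t_i})\big)^{1/(2t_i)}=2\Phi\big(-\sqrt{V/2}\big).$$

Finally, one model with success probability $p$ has $\xi=p$, and two such models have $\xi=p^2+p(1-p)=p$. These are the equality cases claimed. ∎

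### Proof of Lemma 5

Price each $i\in X$ at $s(p_i)/s(X)$ and each $i\in Y$ at $s(p_i)/s(Y)$. Both ensembles then cost $1$. The score per unit cost is $s(X)$ on $X$ and $s(Y)<s(X)$ on $Y$. With $B=1$, the unique maximizer is $X$, which proves (a).

For (b), add $l_0$ at cost $\eta$, and add a set $J$ of $n$ fillers, each with cost $1/n$ and success probability $p'$. Set $B=1+\eta$. Choose the parameters in this order.

1. Take $n_0$ with $n_0/K>\max_{i\in X\cup Y}p_i/b_i$.
2. Take $p'>1/K$ with $(n_0+1)w(p')+\max_{i\in X\cup Y}w_i<w(\bar p)$.
3. Take $n\in\{n_0,n_0+1\}$ with $ns(p')\ne s(X)$.
4. Take $\eta$ so small that $l_0$ is the unique first choice of both greedy procedures.

Suppose the current set consists of $l_0$ and some fillers. After any one further model is added, $l_0$ still outweighs all the others. By Fact 1, every marginal gain in $\xi$ is zero, and the tie goes to a filler. Hence $S_1=\{l_0\}\cup J$, which exhausts the budget and has $\xi=\bar p$. The best single model is $l_0$.

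After $l_0$, the highest score per unit cost belongs to all of $X$ or to all of $J$. Either set uses exactly the remaining budget. Thus $S_2$ is $\{l_0\}\cup X$ or $\{l_0\}\cup J$. It is the unique optimum of the fractional knapsack problem, so it is also the output of $\mathsf{Exact}_s$. Every candidate has $\xi\le\xi(X\cup\{l_0\})$. ∎

### Proof of Theorem 2

**Part (a).** For $K\le100$, the bound $\xi\ge1/K$ suffices. Let $T=\sqrt K>10$, and let $\lambda_*$ be the largest strength in the pool. If $\lambda_*>T$, the best single model has accuracy above $1/\sqrt K$. We may therefore assume that
$$\lambda_i=T^{x_i},\qquad 0<x_i\le1,\qquad \beta_i=\beta(p_i)=\frac1{1+x_i}\in[\tfrac12,1).$$

*Step 1: an upper bound on $\xi$.* Write $\lambda_*=T^{x_*}$ and $\beta_*=1/(1+x_*)$. Since $\beta_*\le\beta_i$, we have $\mathbb E_P\Lambda^{\beta_*}\le e^{\beta_*s(S)}$. Lemma 1(b) and $\frac12-\frac{x_*}4\le\frac1{2+x_*}\le\frac12$ give
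$$\xi(S)\le\big(e^{s(S)}/K\big)^{1/(2+x_*)}\le\sqrt{\lambda_*e^{s(S)}/K}.\tag{2}$$

*Step 2: a lower bound on $\xi$.* We claim that
$$\xi(S)\ge\frac{\min\{T,e^{s(S)}\}}{8K}.\tag{3}$$
Let $\tau=\frac14\min\{T,e^{s(S)}\}$. The claim is trivial if $\tau\le1$. Otherwise, order $S$ by non-increasing strength, so that the $\beta_i$ are non-decreasing. We will apply Lemma 3 with $h=1/2$ and $d_i=s(p_i)$. Its condition on $\sum_id_i$ holds by the choice of $\tau$.

To find $H$, we show that
$$(\ell_ie^{-d_i})^{\beta_i}\le\ell_i^{\beta_j}\qquad\text{for all }i\le j.\tag{4}$$
This is clear if $\ell_i\ge1$. Suppose $\ell_i<1$. Since $\beta_j-\beta_i\le1-\beta_i=\beta_ix_i$, it suffices to prove $x_i\ln(1/\ell_i)\le d_i$.

We have $p_i\le1/T$, so $(1-p_i)\ln T\ge0.9\ln10>2$. Hence
$$x_i\ln\frac1{\ell_i}\le\frac{\ln\lambda_i}{\ln T}\cdot\frac{p_i-1/K}{1-p_i}\le\frac12\Big(p_i-\frac1K\Big)\ln\lambda_i .$$
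On the other hand,
$$d_i\ge\mathbb E_P\ln\ell_i=\int_{1/K}^{p_i}\ln\frac{(K-1)v}{1-v}\,dv\ge\int_{1/K}^{p_i}\ln(Kv)\,dv\ge\frac12\Big(p_i-\frac1K\Big)\ln\lambda_i,$$
where the last step uses concavity of the logarithm. This proves (4).

At the first $j$ with $\Lambda_j\ge\tau$, inequality (4) gives $Z_j\le\Lambda_j^{\beta_j}\le(T\lambda_j)^{\beta_j}=T$. Lemma 3 with $H=T$ proves (3).

*Step 3: comparison.* Every model satisfies
$$s(p_i)\le2\ln(1+p_i\lambda_i^{\beta_i})\le2T^{-1/2}<1.$$
Let $\sigma=s(S_2)$. By (1), $s(S^\circ)\le\sigma+1$, and this also holds if $S_2$ is an exact maximizer.

If $e^\sigma\ge T$, then (3) gives $\xi(S_2)\ge1/(8\sqrt K)$. Otherwise, by (3) and (2), the output has accuracy at least
$$\max\Big\{\frac{\lambda_*}K,\frac{e^\sigma}{8K}\Big\}\ge\frac{\sqrt{\lambda_*e^\sigma}}{\sqrt8\,K}\ge\frac{\xi(S^\circ)}{\sqrt{8eK}}.$$
Both cases imply (a).

**Part (b).** Take $W$ and $m$ from Lemma 4. Let $k=\lceil\sqrt{M/\ln M}\rceil$ and $\lambda=K^{1/(2k)}$. Let $U$ consist of $k$ groups of models of strength $\lambda$, each group having mass in $[1/\lambda,2/\lambda]$. For large $K$, Lemma 2 gives
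$$\xi(U)\ge\frac1{4\sqrt K},\qquad \xi(2mU)\le\frac{1+(4mk)^k}{\sqrt K}.$$
Set $\bar p=2\lambda/K\le2/\sqrt K$. For large $K$, it exceeds every success probability in $U\cup W$, since those in $W$ are at most $9/K$. We apply Lemma 5(b) and Fact 1.

- If $s(W)>s(U)$, take $X=W$ and $Y=U$. The ratio is at most $4(9+2\lambda)/\sqrt K$.
- Otherwise $s(2mU)>s(mW)$. Take $X=2mU$ and $Y=mW$. The ratio is at most $4\big(3+(4mk)^k\big)/\sqrt K$.

Both $\lambda$ and $(4mk)^k$ are $\exp(O(\sqrt{M\ln M}))$. ∎

### Proof of Theorem 3

Every ratio lies in $[1/K,1]$, so we may assume that $K$ exceeds an absolute constant. Put
$$u=(K/M^4)^{1/7},\qquad r=u^{-4},\qquad T=rK=M^4u^3 .$$
We must show that the best ratio is $\Theta(r)$. Since $u=K^{1/7-o(1)}$ and $T=M^{16/7}K^{3/7}$, for large $K$ we have
$$K^{3/7}\le T\le K^{16/37},\qquad M^4\le T^{1/4},\qquad M^{8.2}\le u^{0.05}.\tag{5}$$

**No score exceeds $O(r)$.** Let $U_1$ consist of models of strength $T$, with mass between $u^{-2}M^{-2}$ and twice that value. Let $U_2$ consist of models of strength $u$, with mass between $u^{-1}M^{-2}$ and twice that value. These ensembles exist because each model has $p_i\le u^{-4}$. Lemma 2(b) gives
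$$\xi(U_1\cup U_2)\ge\frac14\min\Big\{\frac1T,\frac{Tu}K\Big\}=\frac1{4T}.$$

Take $W$ and $m$ from Lemma 4. The masses of $3mU_1$ and $3mU_2$ are at most $30u^{-2}$ and $30u^{-1}$. Lemma 2(a), with $k=2$ and $k=4$ respectively, shows that both ensembles have $\xi=O(r)$.

If $s(W)>s(U_1\cup U_2)$, Lemma 5(a) bounds the ratio by $(9/K)\cdot4T=36r$. Otherwise $s(U_j)\ge s(W)/2$ for some $j$, so $s(3mU_j)>s(mW)$. Lemma 5(a) then bounds the ratio by $4\xi(3mU_j)=O(r)$.

**A score that attains $\Omega(r)$.** Let $\beta=21/20$ and define $s$ as follows.

| Type | Strength $\lambda=Kp$ | Score $s(p)$ |
|---|---|---|
| light | $\lambda\le T^{1/4}$ | $D_\beta(p)$ |
| medium | $T^{1/4}<\lambda\le T^{1/2}$ | $Mup$ |
| heavy | $T^{1/2}<\lambda\le T$ | $Mu^2p$ |
| dominant | $\lambda>T$ | $M$ |

Let $\psi(\sigma)=\min\{T,\ e^{2\sigma/3}+(\sigma M)^2\}$. We prove that, for an absolute constant $c'>0$ and every ensemble $S$ with $\sigma=s(S)$,
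$$\frac{c'\psi(\sigma)}K\le\xi(S)\le\frac{7\psi(\sigma)}T.\tag{6}$$
Since $\psi$ is non-decreasing, (6) gives $\mathsf{Exact}_s$ a ratio of at least $c'T/(7K)=c'r/7$.

*Step 1: the upper bound in (6).* The bound is trivial if $\psi(\sigma)=T$. Otherwise $\sigma<M$ by (5), so no model is dominant. Put $\theta=\sigma/M<1$. The medium mass $a$ and the heavy mass $a'$ satisfy $a\le\theta/u$ and $a'\le\theta/u^2$.

Let $N$ be the number of correct medium votes plus twice the number of correct heavy votes. Then
$$P(N\ge3)\le a^3+aa'+(a')^2\le3\theta^2u^{-3}=\frac{3(\sigma M)^2}T .$$
For $j\in\{0,1,2\}$, we have $P(N=j)\le2u^{-j}$. On this event, the medium and heavy models contribute a factor at most $T^{j/2}$ to $\Lambda$. The factor from the light models is independent of $N$, and its $\beta$-th moment is at most $e^{\beta\sigma}$.

Let $A=e^{2\sigma/3}$, so that $(e^\sigma/A)^\beta\le A$. Markov's inequality gives
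$$P(\Lambda>Au^4,\ N=j)\le2A\,u^{-j}\big(T^{j/2}u^{-4}\big)^\beta .$$
The right side increases with $j$, because $T^{1/2}\ge u$. At $j=2$ it equals $2AM^{8.2}u^{-0.05}/T$, which is at most $2A/T$ by (5).

Finally $Au^4/K=A/T$. Lemma 1(a) with $\tau=Au^4$ gives $\xi(S)\le\big(7A+3(\sigma M)^2\big)/T$, as required.

*Step 2: $K\xi(S)=\Omega(\min\{T,e^{2\sigma/3}\})$.* First suppose that the light models have total score at least $2\sigma/3$. Let $\tau=\frac12\min\{T,e^{2\sigma/3}\}$. The claim is trivial if $\tau\le1$. Otherwise apply Lemma 3 to the light models with $\beta_i=h=\beta$. By (5),
$$H=(\tau T^{1/4})^\beta\le T^{21/16}\le K/T,$$
so $\xi(S)\ge\tau/(2K)$.

Now suppose that the other models have total score above $\sigma/3$. Any one of them gives $K\xi(S)>T^{1/4}$, and a dominant one gives $K\xi(S)>T$. We may therefore assume that no model is dominant and that $e^{2\sigma/3}>T^{1/4}\ge K^{3/28}$. Then $\sigma/3>M/20$. Hence the medium mass is at least $1/(40u)$, or the heavy mass is at least $1/(40u^2)$.

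Each model has $p_i\le u^{-4}$. In the first case, we can thus form four disjoint medium groups with masses in $[\frac1{200u},\frac1{160u}]$. In the second, we can form two disjoint heavy groups with masses in $[\frac1{200u^2},\frac1{160u^2}]$. In both cases the product of the masses is $\Omega(r)$, and the product of the strength bounds is $T$. Lemma 2(b) gives $K\xi(S)=\Omega(T)$.

*Step 3: $K\xi(S)=\Omega(\min\{T,(\sigma M)^2\})$.* Step 2 covers $\sigma\ge M$. For $\sigma<M$, put $y=\sigma M$ and $\tau=y^2\le M^4\le T^{1/4}$. By Fact 1, we may assume that $y$ exceeds a large absolute constant and that all strengths are at most $\tau$. In particular, all models are light.

Define $\alpha$ by $\tau^{2\alpha+1}=K$. Then $\alpha\ge1$, and so $\alpha\ge M/(3\ln\tau)$. For $t\ge1$ and $v>0$, Taylor's theorem gives
$$v^{1+t}-1-(1+t)(v-1)=\tfrac12t(1+t)\zeta^{t-1}(v-1)^2$$
for some $\zeta$ between $1$ and $v$. With $v=\ell_i$, the left side has $Q$-mean $\mathbb E_P\ell_i^t-1$.

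Take $t=\beta$. Using $\zeta\le\tau$ and $\mathbb E_Q(\ell_i-1)^2=(\lambda_i-1)^2/(K-1)$, we get
$$s(p_i)\le\frac{2\tau^{1/20}(\lambda_i-1)^2}K .$$

Now take $t=\alpha$ and keep only the outcome $\ell_i=\lambda_i$. This gives $\mathbb E_P\ell_i^\alpha-1\ge\alpha^2(\lambda_i-1)^2/(2K)$. Also $\mathbb E_P\ell_i^\alpha\le1+\tau^{1+\alpha}/K\le2$. Since $\ln(1+v)\ge v/2$ on $[0,1]$,
$$D_\alpha(p_i)\ge\frac{\alpha(\lambda_i-1)^2}{4K}.$$

Combining the two bounds, and using that $y$ is large,
$$\sum_{i\in S}D_\alpha(p_i)\ge\frac{\alpha\sigma}{8\tau^{1/20}}\ge\frac{y^{9/10}}{48\ln y}\ge\ln(2\tau).$$
Lemma 3 with $\beta_i=h=\alpha$ and $H=\tau^{2\alpha}=K/\tau$ gives $\xi(S)\ge\tau/(4K)$.

Steps 2 and 3 together prove the lower bound in (6). ∎

### Proof of Theorem 4

**Parts (a) and (b).** For the output $S$ of $\mathsf{Exact}_s$, Theorem 1 gives
$$z(S)^2\ge\tfrac12s(S)\ge\tfrac12s(S^\circ)\ge\tfrac12z(S^\circ)^2 .$$
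The bound on the advantage follows because $\Phi(x)-1/2$ is concave on $[0,\infty)$ and vanishes at $0$.

For the output $S$ of $\mathsf{SurGreedy}_s$, let $s_*=\max_is(p_i)$. Theorem 1 and (1) give
$$z(S)^2\ge\max\big\{s_*,\ \tfrac12(s(S^\circ)-s_*)\big\}\ge\tfrac13s(S^\circ)\ge\tfrac13z(S^\circ)^2 .$$

It remains to check the two numerical ratios. Differentiation shows that $\Phi(x)-0.9\,\Phi(\sqrt2x)$ is minimized on $[0,\infty)$ at $x^2=\ln1.62$. There it exceeds $0.756-0.9\cdot0.838>0$. Similarly, $\Phi(x)-0.85\,\Phi(\sqrt3x)$ is minimized at $x^2=\ln(0.85\sqrt3)$. There it exceeds $0.732-0.85\cdot0.860>0$.

**Part (c).** Fix a score $s$ and a constant $\kappa>1/\sqrt2$. Choose $a\in(1/\kappa,\sqrt2)$ and an integer $j\ge1$ with
$$a^j<\kappa\sqrt{(2^j-1)/2}.$$
Write $f(x)=s(\Phi(x))$ and fix $x>0$.

Suppose that $2f(a^ix)>f(a^{i+1}x)$ for some $0\le i<j$. Let $X$ be two models of margin $a^ix$, and let $Y$ be one model of margin $a^{i+1}x$. Then $s(X)>s(Y)$ and $z(X)=z(Y)/a<\kappa z(Y)$.

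Otherwise $f(a^jx)\ge2^jf(x)$. Let $X$ be one model of margin $a^jx$, and let $Y$ be $2^j-1$ models of margin $x$. Again $s(X)>s(Y)$. Theorem 1 gives $z(Y)\ge x\sqrt{(2^j-1)/2}$, so $z(X)<\kappa z(Y)$.

In either case, Lemma 5(a) gives an instance that violates the margin guarantee with constant $\kappa$. Both $z(X)$ and $z(Y)$ are at most $2^{j/2}x$, and $j$ does not depend on $x$. Since $\Phi(v)-1/2\sim v/\sqrt{2\pi}$ as $v\to0$, letting $x\to0$ shows that the worst-case ratio of advantages is also at most $\kappa$. As $\kappa>1/\sqrt2$ was arbitrary, (c) follows. ∎
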